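# Duality in optimal investment and consumption problems with non-convex frictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lagrangian method of Rogers (2003) and Klein & Rogers (2005) produces the dual of an investment problem with convex frictions. We extend it to non-convex frictions by letting the multiplier react to the agent's choices. Theorem 1 concerns controlled Itô processes in a convex subset of $\mathbb R^d$, with a compact action set and random Lipschitz coefficients. It gives two pointwise conditions which are necessary and sufficient for the duality gap to vanish, or equivalently for the value to be concave, on every time interval and for every random concave Lipschitz terminal utility. The first is Arrow's condition, and the second is void when $d=1$. Theorem 2 proves concavity, duality and dual attainment for an agent who switches among arbitrary continuous funds, with a concave increasing utility subject only to finiteness conditions. In particular, the drift in the model of Cuoco & Liu (2000) need not be concave. By contrast, in a model with two accounts and costly transfers, duality for all utilities forces the portfolio constraint to be convex.

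## 1 Introduction.

Duality is the main general tool for optimal investment with frictions. It has been developed for portfolio constraints (Cvitanić & Karatzas (1992), Karatzas & Žitković (2003), Larsen & Žitković (2013)), for non-linear wealth equations (Cuoco & Liu (2000)) and for transaction costs (Cvitanić & Karatzas (1996), Czichowsky & Schachermayer (2016)). Building on Bismut (1973), Rogers (2003) and Klein & Rogers (2005) traced such dual problems to one source: attach a semimartingale multiplier to the wealth equation, integrate by parts, and maximise freely.

This theory assumes that the frictions are convex, and many are not. Shares come in lots, positions have minimum sizes, and a fund may be limited to ten stocks. Hu, Imkeller & Müller (2005) and Nutz (2012) treat non-convex constraints for exponential, power or logarithmic utility, where scaling dictates how the value depends on wealth. For other utilities one would expect duality to fail. A Lagrangian dual value is concave in wealth, while the primal value need not be concave even in one period. Nor does rapid switching convexify the problem, because switching between two portfolios carries more variance than holding their average.

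We show that duality nevertheless survives, and we determine when. The method needs one change: the multiplier may depend on the choices which the agent has made so far. The dual problem becomes a game in the sense of Elliott & Kalton (1972), and each multiplier rule still gives an upper bound for the value.

For Lipschitz dynamics with a compact action set, Theorem 1 says that these bounds are sharp for all concave Lipschitz utilities and all time intervals if and only if two conditions hold. The maximised Hamiltonian must be concave in the state, as in Arrow & Kurz (1970). Also, it must be possible to confine the noise created by randomising the action to any one direction of the state space. The second condition is empty for scalar wealth and restrictive for vector wealth. Theorem 2 removes the compactness and Lipschitz assumptions for scalar, scale-invariant markets with continuous paths. If there are jumps, Corollary 2 bounds the failure of concavity by the size of a single jump, whatever the horizon.

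The mechanism is the following. An agent whose wealth lies between that of two others randomises so that her relative position between them is a martingale, asymptotically independent of the market. The extra variance only moves her along the segment joining them, and if she reaches one of them she copies him. She then does at least as well as their weighted average.

The closest earlier work is on preservation of convexity. Hobson (1998) used the meeting of continuous paths to prove it for uncontrolled scalar diffusions. We combine that idea with the chattering of relaxed control theory (El Karoui, Huu Nguyen & Jeanblanc-Picqué (1987)). For parabolic equations with non-random data, Alvarez, Lasry & Lions (1997) give sufficient conditions. Janson & Tysk (2004) and Lions & Musiela (2006) give necessary and sufficient ones, the latter also for fully non-linear equations. We claim no novelty for concavity alone in that Markovian case. Here the coefficients and utilities are random, and the necessity of our conditions uses random utilities. There are also exact duals which minimise over functions of the state, or martingale penalties built from them; see Fleming & Vermes (1989), Rogers (2007), Bank & de Feo (2026) and Bank, Dause, de Feo & Friz (2026). Their validity does not depend on concavity, and they do not provide a linear price for wealth.

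We do not assert that the primal supremum is attained, and Theorem 1 does not cover singular controls.

## 2 Two non-convex examples and their duals

We write $x\cdot y$ for the Euclidean product of vectors or of matrices. Unless stated otherwise, the filtration is the augmented filtration of an $n$-dimensional Brownian motion $W$ on $[0,T]$. A map from processes to processes is *causal* if, whenever two inputs agree almost everywhere up to a stopping time, so do their outputs.

### 2.1 Example 1: the Cuoco–Liu model with arbitrary drift

THE PROBLEM. Wealth is non-negative and satisfies
$$dX_t=X_t\big[r_t\,dt+\pi_t\cdot\{\sigma_t\,dW_t+(b_t-r_t\mathbf 1)dt\}+g(t,\pi_t)dt\big]-c_t\,dt,\qquad X_0=x, \tag{1}$$
where $r,b,\sigma,\sigma^{-1}$ are bounded and previsible. The function $g(t,\omega,\pi)\in[-\infty,\infty)$ is only assumed measurable for the product of the previsible and Borel $\sigma$-fields. The value $-\infty$ expresses a constraint. Portfolios are previsible, satisfy $\int_0^T(|\pi_t|^2+|g(t,\pi_t)|)dt<\infty$, and range over a non-empty class which is stable under switching at stopping times.

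Put $\kappa=\mathrm{Leb}[0,T]+\delta_T$ and $c_T=X_T$. The agent's value is $u(x)=\sup E\int U(t,c_t)\,\kappa(dt)$, with $U$ concave and increasing in consumption. Let $V(t,y)=\sup_{c>0}\{U(t,c)-cy\}$.

FINDING THE DUAL PROBLEM. Take a positive multiplier $Y$ with proportional volatility $\sigma^{-1}(r\mathbf 1-b-\nu)$. The coefficient of $X_t$ in the Lagrangian vanishes when
$$Y_t^{-1}dY_t=\sigma_t^{-1}(r_t\mathbf 1-b_t-\nu_t)\cdot dW_t-\{r_t+g(t,\pi_t)-\pi_t\cdot\nu_t\}dt,\qquad Y_0=y. \tag{2}$$
The usual method needs one $Y$ for all $\pi$, so it replaces the last bracket by its supremum over $\pi$. The resulting dual cannot distinguish $g$ from its concave envelope.

This leaves a gap. Take $n=1$, $r=0$, $b=\frac12$, $\sigma=1$, the constraint $\pi\in\{0,1\}$, and logarithmic utility of terminal wealth. Both portfolios have zero growth rate, so $u(x)=\log x$. The usual dual value is at least $\log x+T/8$, which is what $\pi=\frac12$ would earn.

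We therefore keep (2) as it stands, and propose
$$u(x)=\inf_{y>0}\ \inf_{\nu[\cdot]}\ \sup_\pi\Big\{E\int V(t,Y_t)\,\kappa(dt)+xy\Big\}. \tag{3}$$
Here $\pi\mapsto\nu[\pi]$ ranges over causal maps into previsible, pathwise square-integrable processes. In the logarithmic example, $\nu=\pi-\frac12$ closes the gap.

### 2.2 Example 2: two accounts with costly transfers

THE PROBLEM. A proportion $\pi$ of a liquid account $X^1$ is held in a stock, and a second account $X^2$ is illiquid:
$$\begin{aligned}
dX^1&=X^1\{(r+\pi\mu_1)dt+\pi s_1dW^1\}+\{(1-\varepsilon)l_2X^2-(1+\delta)l_1X^1\}dt,\\
dX^2&=X^2\{\mu_2dt+s_2dW^2\}+\{l_1X^1-l_2X^2\}dt.
\end{aligned}\tag{4}$$
The coefficients are constant, with $s_1>0$ and $0<\varepsilon,\delta<1$. The agent chooses $\pi$ in a compact set $A_0\subset\mathbb R$ and the transfer rates $l_i$ in compact sets $A_i\subset\mathbb R_+$. She maximises $EU(X_T)$ for a concave $U$.

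FINDING THE DUAL PROBLEM. Let $dY=\beta\,dt+\alpha\,dW$, and let $V$ be the conjugate of $U$ on $\mathbb R^2_+$. The Lagrangian is $x\cdot Y_0+EV(Y_T)$ plus the expected time integral of
$$\begin{aligned}
&X^1\{\beta^1+(r+\pi\mu_1)Y^1+\pi s_1\alpha^{11}+l_1(Y^2-(1+\delta)Y^1)\}\\
&\quad+X^2\{\beta^2+\mu_2Y^2+s_2\alpha^{22}+l_2((1-\varepsilon)Y^1-Y^2)\}.
\end{aligned}$$
The candidate dual maximises this over the free variables $(X,\pi,l)$, and then minimises over $Y_0$ and causal rules for $(\alpha,\beta)$. We shall see that, unlike (3), this candidate can fail.

## 3 The general result.

Let $C\subseteq\mathbb R^d$ be closed and convex with non-empty interior, and let $A$ be a compact metric space. A control is a previsible $A$-valued process $a$. The state satisfies
$$dX_t=b_t(X_t,a_t)dt+\sigma_t(X_t,a_t)dW_t, \tag{5}$$
and reward accrues at rate $f_t(X_t,a_t)$. We assume the following of $F=(f,b,\sigma)$ on $C\times A$.

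(D1) *$F_t(x,a)$ is previsible for each $(x,a)$, and continuous in $a$.*

(D2) *$|F_t(x,a)-F_t(x',a)|\le K|x-x'|$ and $|F_t(x,a)|\le k_t+K|x|$, where $K$ is a constant and $k$ is a continuous increasing adapted process with finite moments of all orders.*

(D3) *Under every control, a solution of (5) started in $C$ at a stopping time remains in $C$.*

A *problem* consists of times $0\le t_0<t_1\le T$ and a utility $U:\Omega\times\mathbb R^d\to\mathbb R$ such that

(U) *$U(x)$ is $\mathcal F_{t_1}$-measurable, $U(0)\in L^2$, and $U$ is concave and Lipschitz in $x$, with a non-random Lipschitz constant.*

For an initial state $X_{t_0}=x\in L^2(\mathcal F_{t_0};C)$, its value is
$$u(x)=\sup_aE\Big[\int_{t_0}^{t_1}f_t(X_t,a_t)dt+U(X_{t_1})\Big].$$

In the Lagrangian the state is released from (5). A *free pair* $q=(\xi,a)$ consists of a control and any previsible $C$-valued $\xi\in L^2(dt\times P)$. A multiplier has the form
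$$dY_t=\beta_tdt+\alpha_tdW_t,\qquad Y_{t_0}=y\in L^2(\mathcal F_{t_0};\mathbb R^d),$$
where $h=(\alpha,\beta)$ lies in the Hilbert space $\mathbb H$ of previsible processes in $L^2(dt\times P)$. With $V(y)=\sup_{x\in C}\{U(x)-x\cdot y\}$, set
$$L(q,y,h)=E\Big[V(Y_{t_1})+\int_{t_0}^{t_1}\{f_t(q_t)+Y_t\cdot b_t(q_t)+\alpha_t\cdot\sigma_t(q_t)+\beta_t\cdot\xi_t\}dt\Big].$$
The dual value is
$$v(y)=\inf_{h[\cdot]\text{ causal}}\ \sup_qL(q,y,h[q]). \tag{6}$$
The usual method allows only constant maps $h[\cdot]$.

For $e\ne0$, let $\Pi_e$ be the orthogonal projection of $\mathbb R^d$ onto $e^\perp$. Our two conditions, at a given $(t,\omega)$, are these.

(H1) *For all $y\in\mathbb R^d$ and $z\in\mathbb R^{d\times n}$, the Hamiltonian*
$$H_t(x,y,z)=\max_{a\in A}\{f_t(x,a)+y\cdot b_t(x,a)+z\cdot\sigma_t(x,a)\}$$
*is concave in $x\in C$.*

(H2) *For every $x\in C$, $e\ne0$ and probability $m$ on $A$, there is a probability $m'$ on $A$ under which $\Pi_e\sigma_t(x,\cdot)$ is almost surely constant, and such that*
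$$\int f_t(x,\cdot)\,dm'\ge\int f_t(x,\cdot)\,dm,\qquad\int(b_t,\sigma_t)(x,\cdot)\,dm'=\int(b_t,\sigma_t)(x,\cdot)\,dm.$$

**Theorem 1** *Assume (D1)–(D3). The following are equivalent.*

*(i) For every problem and every $x\in L^2(\mathcal F_{t_0};C)$,*
$$u(x)=\inf_y\{v(y)+E[x\cdot y]\}. \tag{7}$$

*(ii) For every problem, $u$ is concave.*

*(iii) Conditions (H1) and (H2) hold for almost every $(t,\omega)$.*

REMARK. If $d=1$ then $\Pi_e=0$, so (H1) alone is necessary and sufficient. For example, it holds for a self-financing agent whose share holdings lie in a finite set of integer vectors, since her Hamiltonian is affine in wealth.

To see what (H2) means in higher dimensions, take $n=1$ and $f=b=0$. It then says that $\sigma_t(x,A)$ contains the boundary of its convex hull. For necessity, take $e$ normal to a supporting hyperplane. For sufficiency, use the ends of the chord in direction $e$. Thus a circle in $\mathbb R^2$ qualifies, and a pair of points does not.

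We begin with a reformulation of the conditions. Fix $(t,\omega)$ and *data* $x_0,x_1\in C$, $a_0,a_1\in A$, $\lambda\in[0,1]$. Write
$$\bar x=(1-\lambda)x_0+\lambda x_1,\qquad(\bar f_t,\bar b_t,\bar\sigma_t)=(1-\lambda)F_t(x_0,a_0)+\lambda F_t(x_1,a_1).$$
For an orthogonal projection $\Pi$, call a probability $m$ on $A$ a *$\Pi$-mixture* if, with the coefficients evaluated at $(\bar x,a)$,
$$\int f_t\,dm\ge\bar f_t,\qquad\int(b_t,\sigma_t)\,dm=(\bar b_t,\bar\sigma_t),\qquad\int|\Pi(\sigma_t-\bar\sigma_t)|^2dm=0. \tag{8}$$
All propositions are proved in the Appendix.

**Proposition 1** *(a) There is no $\Pi$-mixture if and only if, for some $y,z$ and $\gamma\ge0$,*
$$\Theta_t:=\max_a\{f_t-\bar f_t+y\cdot(b_t-\bar b_t)+z\cdot(\sigma_t-\bar\sigma_t)-\gamma|\Pi(\sigma_t-\bar\sigma_t)|^2\}<0. \tag{9}$$

*(b) Under (H1) and (H2), a $\Pi_e$-mixture exists for all data and all $e\ne0$. Conversely, if a $\Pi_{x_1-x_0}$-mixture exists for all data with $x_0\ne x_1$, then (H1) and (H2) hold.*

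**Proposition 2** *If (iii) fails, then $u$ is not concave for some problem.*

**Proof of Theorem 1.** An infimum of affine functions is concave, so (i) implies (ii). Proposition 2 shows that (ii) implies (iii). Now assume (iii) and fix a problem. We write $[0,T]$ for $[t_0,t_1]$, so that $\mathcal F_0$ need not be trivial.

If $q=(X,a)$ solves (5) from $x$, integration by parts gives
$$L(q,y,h)+E[x\cdot y]=E\Big[V(Y_T)+X_T\cdot Y_T+\int_0^Tf_t(q_t)dt\Big]. \tag{10}$$
Hence $u(x)\le v(y)+E[x\cdot y]$. We prove the opposite inequality in (7) by way of a penalised problem.

THE PENALISED PROBLEM. Fix $N>0$. A *policy* is a free pair $(\xi,a)$ together with a previsible $\mathbb R^{d\times n}$-valued $\phi\in L^2(dt\times P)$. From a stopping time $\tau$ and any $x\in L^2(\mathcal F_\tau;\mathbb R^d)$, it produces the state and reward rate
$$dX=b(\xi,a)dt+\{\sigma(\xi,a)+\phi\}dW,\qquad r=f(\xi,a)-N|\xi-X|^2-N|\phi|^2. \tag{11}$$
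Let $u^N_\tau(x)$ be the essential supremum over policies of $E[\int_\tau^Tr\,dt+U(X_T)\mid\mathcal F_\tau]$, and put $u^N=Eu_0^N$.

Let $X'$ solve (5) with the same control from $x'\in L^2(\mathcal F_\tau;C)$, and set $\Delta^2=E\int_\tau^T(|\xi-X|^2+|\phi|^2)dt$. By Gronwall's lemma, $\|\sup_t|X_t-X'_t|\|_2$ is at most a constant times $\|x-x'\|_2+\Delta$. The expected reward of the policy therefore exceeds that of $(X',a)$ by at most
$$K_1(\|x-x'\|_2+\Delta)-N\Delta^2,$$
where $K_1$ depends only on $T$ and the Lipschitz constants. Any fixed policy supplies a lower bound. It follows that $u^N_\tau(x)$ is integrable, that $u^N$ is bounded on bounded subsets of $L^2$, and that
$$u^N(x)\le u(x)+K_1^2/4N\qquad\text{for }x\in L^2(\mathcal F_0;C). \tag{12}$$

Policies can be pasted on events of $\mathcal F_\tau$. Consequently $u_\tau^N(x)=u_\tau^N(x')$ on $\{x=x'\}$, and the essential supremum is an increasing limit. Concatenating policies then gives, along any policy and for $\tau\le\tau'$,
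$$E\Big[\int_\tau^{\tau'}r\,dt+u^N_{\tau'}(X_{\tau'})\Big]\le Eu^N_\tau(X_\tau). \tag{13}$$

The next result is the only place where (iii) is used.

**Proposition 3** *Under (iii), for all $x_0,x_1\in L^2(\mathcal F_\tau;\mathbb R^d)$ and all $\mathcal F_\tau$-measurable $\lambda\in[0,1]$,*
$$u_\tau^N((1-\lambda)x_0+\lambda x_1)\ge(1-\lambda)u_\tau^N(x_0)+\lambda u_\tau^N(x_1).$$

Fix $x\in L^2(\mathcal F_0;C)$. Being concave and locally bounded, $u^N$ has a supergradient $y$ at $x$. Thus
$$v^N:=\sup_{x'}\{u^N(x')-E[x'\cdot y]\}=u^N(x)-E[x\cdot y].$$
We shall construct a causal rule with
$$L(q,y,h[q])+\|h[q]\|^2/4N\le v^N\qquad\text{for all }q. \tag{14}$$
By (12), this gives $v(y)+E[x\cdot y]\le u(x)+K_1^2/4N$, and (7) follows on letting $N\to\infty$.

FINITELY MANY FREE PAIRS. Take $q^1,\dots,q^m$ and weights $p_i>0$ with sum one. For a random vector $\eta=(\eta^1,\dots,\eta^m)$ write $\tilde E\eta=\sum_ip_iE\eta^i$. For $i\ne j$ let
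$$\tau_{ij}=T\wedge\inf\Big\{t:\int_0^t1_{\{q^i_s\ne q_s^j\}}ds>0\Big\}.$$
Arrange $0$, the $\tau_{ij}$ and $T$ in increasing order, as stopping times $0=\rho_0\le\dots\le\rho_J=T$.

Since $\tau_{il}\ge\tau_{ij}\wedge\tau_{jl}$, the relation "$i=j$ or $\tau_{ij}>\rho_k$" defines an $\mathcal F_{\rho_k}$-measurable partition of $\{1,\dots,m\}$. Let $\mathcal A_k$ replace each entry of a vector by the $p$-weighted average over its block. Pairs in the same block agree up to $\rho_{k+1}$. Moreover $\mathcal A_k\mathcal A_{k+1}=\mathcal A_k$, and $\mathcal A_J$ is the identity. For processes, let $\mathcal A$ act as $\mathcal A_k$ on $(\rho_k,\rho_{k+1}]$. Then $\mathcal A$ is the orthogonal projection of $\mathbb H^m$, weighted by $p$, onto the subspace $\mathbb H_c$ of causal assignments $q^i\mapsto h^i$.

We use the Minimax Theorem of Aubin & Ekeland (1984, Theorem 7, p. 319). Suppose that a real function $\Phi(h,g)$ on a product of convex sets is concave in $g$, is convex and lower semicontinuous in $h$, and has compact sublevel sets in $h$ for some $g$. Then $\min_h\sup_g\Phi=\sup_g\inf_h\Phi$.

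By monotone convergence, $EV(Y_T)$ is the supremum of $E[U(\zeta)-\zeta\cdot Y_T]$ over $\zeta\in L^2(\mathcal F_T;C)$. Let $L_\zeta$ denote $L$ with this expression in place of $EV(Y_T)$. The function
$$\Phi=\sum_ip_i\{L_{\zeta^i}(q^i,y,h^i)+\|h^i\|^2/4N\}$$
is concave in the variables $(p_i,p_i\zeta^i)$. In $h$ it satisfies the other hypotheses for the weak topology. Hence
$$\min_{h\in\mathbb H_c}\max_i\{L(q^i,y,h^i)+\|h^i\|^2/4N\}=\sup_{p,\zeta}\inf_{h\in\mathbb H_c}\Phi. \tag{15}$$

Fix $p$ and $\zeta$, and define
$$G^i_t=\int_0^tb(q^i)ds+\int_0^t\sigma(q^i)dW,\qquad M_t^i=E[\zeta^i-G^i_T\mid\mathcal F_t]=M_0^i+\int_0^t\phi^idW.$$
Integration by parts yields
$$\Phi=\tilde E\Big[U(\zeta)-y\cdot M_0+\int_0^T\Big\{f(q)+\beta\cdot(\xi-G-M)-\alpha\cdot\phi+\frac{|\alpha|^2+|\beta|^2}{4N}\Big\}dt\Big].$$
Since $\mathcal A\xi=\xi$ and $\mathcal AG=G$, minimising the quadratic gives
$$\inf_{\mathbb H_c}\Phi=\tilde E\Big[U(\zeta)-y\cdot M_0+\int_0^Tr\,dt\Big],\qquad r=f(q)-N|\xi-G-\mathcal AM|^2-N|\mathcal A\phi|^2. \tag{16}$$

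This is the penalised reward of an agent who also takes fair bets at the times $\rho_k$, and concavity makes such bets worthless. To be precise, put $x_k=G_{\rho_k}+\mathcal A_kM_{\rho_k}$. On $[\rho_k,\rho_{k+1}]$ each entry of $G+\mathcal A_kM$ solves (11) for the corresponding entry of $(\xi,a,\mathcal A_k\phi)$. This process starts at $x_k$ and ends at $\mathcal A_kx_{k+1}$. Applying Proposition 3 within each block, and then (13), we obtain
$$\tilde E\Big[\int_{\rho_k}^{\rho_{k+1}}r\,dt+u^N_{\rho_{k+1}}(x_{k+1})\Big]\le\tilde E\Big[\int_{\rho_k}^{\rho_{k+1}}r\,dt+u^N_{\rho_{k+1}}(\mathcal A_kx_{k+1})\Big]\le\tilde Eu^N_{\rho_k}(x_k).$$
Sum over $k$, note that $x_J=\zeta$, and use Proposition 3 once more at time $0$. With $x'=\sum_ip_iM^i_0$, we find that (16) is at most $u^N(x')-E[x'\cdot y]\le v^N$. By (15), a causal rule satisfying (14) exists on every finite family of free pairs.

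ALL FREE PAIRS. For each $q$, the function $L(q,y,\cdot)$ is a supremum of continuous affine functions. The set of $h\in\mathbb H$ satisfying the inequality in (14) is therefore weakly compact, and we have just seen that it is non-empty. The product of these sets over all $q$ is compact. Causality for two given free pairs defines a closed subset of the product, and any finitely many of these subsets intersect. A point of their total intersection is the required rule. $\square$

The reaction of the multiplier cannot be dispensed with. The following is proved together with Proposition 2.

**Corollary 1** *Assume (D1)–(D3). If (i) holds with only constant rules allowed in (6), then the set $\{(x,\sigma_t(x,a)):x\in C,\ a\in A\}$ is convex for almost every $(t,\omega)$.*

## 4 The examples completed.

### 4.1 Example 1: the Cuoco–Liu model with arbitrary drift

PROVING DUALITY. Here $d=1$ and the portfolio term of the Hamiltonian is linear in wealth, so Theorem 1 suggests that no condition on $g$ is needed. Scale invariance lets us prove this for unbounded portfolios and Inada utilities, in a setting which does not even require semimartingales.

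Take any filtration satisfying the usual conditions, with $\mathcal F_0$ trivial, and let $\mu=\kappa\times P$ on the optional $\sigma$-field. We are given a non-empty set $\mathcal S$ of *funds* and a utility $U(t,\omega,c)$, with these properties.

(S1) *Each $S\in\mathcal S$ is adapted, continuous and strictly positive, with $S_0=1$.*

(S2) *If $S,S'\in\mathcal S$ and $\tau$ is a stopping time, then $t\mapsto S_{t\wedge\tau}S'_t/S'_{t\wedge\tau}$ belongs to $\mathcal S$.*

(U1) *$U$ is optional in $(t,\omega)$. It is finite, concave and non-decreasing in $c>0$, and $U(0)=U(0+)$.*

Thus the agent may switch funds but need not be able to hold two at once. A *plan* is a fund $S$ with an optional $c\ge0$, and its *cost* is the random variable $\int(c/S)\,d\kappa$. Put $I(c)=\int U(c)\,d\mu$, read as $-\infty$ if the negative part is not integrable. Let $u(x)$ be the supremum of $I(c)$ over plans whose cost is almost surely at most $x$. We assume

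(F) *$u(x)<\infty$ and $I(xS)>-\infty$ for all $x>0$ and $S\in\mathcal S$.*

For $y\ge0$, consider maps $S\mapsto Y^S$ which are causal with respect to $\mu$, and for which each $SY^S$ is a non-negative càdlàg supermartingale with $Y^S_0\le y$. Define
$$v(y)=\inf_{S\mapsto Y^S}\ \sup_{S\in\mathcal S}\int V(Y^S)\,d\mu. \tag{17}$$
The integrals are well defined, because $V(Y^S)\ge U(S)-SY^S$.

**Theorem 2** *Under (S1), (S2), (U1) and (F), the function $u$ is concave, the infimum in (17) is attained, and for $x>0$ and $y\ge0$,*
$$v(y)=\sup_{x>0}\{u(x)-xy\},\qquad u(x)=\min_{y\ge0}\{v(y)+xy\}. \tag{18}$$

Call a positive random variable or process *moderate* if it is bounded and bounded away from zero. Call a plan moderate if $c/S$ is. By (F), moderate plans have integrable utility.

Suppose that $x$ is $\mathcal F_\tau$-measurable and that $x/S_\tau$ is moderate for some fund $S$. Let $u_\tau(x)$ be the essential supremum of $E[\int_{[\tau,T]}U(c)\,d\kappa\mid\mathcal F_\tau]$ over plans $(S',c)$ on $[\tau,T]$ which have integrable utility and satisfy $S'_\tau\int_{[\tau,T]}(c/S')\,d\kappa\le x$. By (S2), plans can be pasted and concatenated. So $u_\tau(x)$ is integrable by (F), depends locally on $x$, and satisfies the analogue of (13).

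We state the counterpart of Proposition 3 with jumps allowed.

**Proposition 4** *In place of continuity, suppose that the funds are càdlàg with $S_->0$, and that for some constant $j\ge1$,*
$$S_t/S_{t-}\le j\,S'_t/S'_{t-}\qquad\text{for all }t\text{ and all }S,S'\in\mathcal S.$$
*Let $x_0,x_1$ and $\lambda\in[0,1]$ be $\mathcal F_\tau$-measurable, with $x_0/S_\tau$ and $x_1/S_\tau$ moderate for some fund $S$. Then, for every $\Gamma>j$,*
$$u_\tau\big(\Gamma\{(1-\lambda)x_0+\lambda x_1\}\big)\ge(1-\lambda)u_\tau(x_0)+\lambda u_\tau(x_1).$$

We also need to pass from finitely additive measures to supermartingales, in the manner of Karatzas & Žitković (2003).

**Proposition 5** *Let $m^S$, $S\in\mathcal S$, be positive linear functionals on $L^\infty(\mathcal F_T)$ with $m^S(1)\le y$. Suppose that $m^S=m^{S'}$ on $L^\infty(\mathcal F_\tau)$ whenever $S=S'$ on $[0,\tau]$. Suppose also that $I(c)-m^S(\int(c/S)\,d\kappa)\le v_0$ for all moderate plans. Then some map admitted in (17) has $\int V(Y^S)\,d\mu\le v_0$ for every $S$.*

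**Proof of Theorem 2.** Proposition 4 with $\tau=0$ and $j=1$ shows that $x\mapsto u(x+)$ is concave, hence continuous. Since $u$ is monotone, it equals this function. Write $u^*(y)=\sup_{x>0}\{u(x)-xy\}$.

Consider a plan with cost at most $x$. Let $\theta_l$ be the time at which its accumulated cost first exceeds $l$. By optional sampling,
$$\int cY^Sd\mu=\int_0^xE[(SY^S)_{\theta_l};\theta_l\le T]\,dl\le xy.$$
Hence $I(c)\le\int V(Y^S)\,d\mu+xy$, and $v\ge u^*$. When $u^*(y)$ is finite, it remains to find the functionals of Proposition 5 with $v_0=u^*(y)$. The second formula in (18) then follows by taking a supergradient of $u$.

Let $\mathbb E$ be the space of finite formal sums $\sum_S\eta^Se_S$ with $\eta^S\in L^\infty(\mathcal F_T)$, ordered componentwise. Put $\tau(S,S')=T\wedge\inf\{t:S_t\ne S'_t\}$. Let $\mathbb T$ be the span of the *transfers* $\eta(e_S-e_{S'})$, where $\eta\in L^\infty(\mathcal F_{\tau(S,S')})$. Fix a fund $S^*$ and define
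$$\Psi(\eta)=\inf\{x\in\mathbb R:\eta\le xe_{S^*}+\vartheta\text{ for some }\vartheta\in\mathbb T\}.$$
This is sublinear and finite, since $\operatorname{ess\,sup}\sum_S\eta^S\le\Psi(\eta)\le\sum_S\|\eta^S\|_\infty$.

Take finitely many moderate plans $(S^i,c^i)$, with costs $C_i$, and weights $p_i>0$ with sum one. We claim that
$$x>\Psi\Big(\sum_ip_iC_ie_{S^i}\Big)\quad\Longrightarrow\quad\sum_ip_iI(c^i)\le u(x). \tag{19}$$

By averaging plans which use the same fund, we may assume that the $S^i$ are distinct. Choose $x'<x$ and $\vartheta$ as in the definition of $\Psi$. If $S^*$, or a fund occurring in $\vartheta$, is missing from the list, add it with consumption $c=S$ and a small weight. Constants can be transferred freely, so the margin $x-x'$ pays for this, and the effect on the sum of utilities vanishes with the added weights. We may thus assume that
$$xe_{S^*}+\vartheta=\sum_ip_iM^ie_{S^i},\qquad M^i\ge C_i,\qquad\sum_ip_iM^i=x,$$
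where $\vartheta$ consists of transfers among the $S^i$.

Define $\rho_k$, $\mathcal A_k$ and $\tilde E$ as in Section 3, using $\tau_{ij}=\tau(S^i,S^j)$. By continuity, funds in a block of the $k$th partition agree on the closed interval $[0,\rho_{k+1}]$. Transfers within a block cancel, and transfers between blocks are known at $\rho_k$. So $\mathcal A_kM$ is $\mathcal F_{\rho_k}$-measurable. The same is true of
$$n_k=\mathcal A_k\Big(M-\int_0^{\rho_k}(c/S)\,dt\Big),$$
whose entries are moderate. We have
$$\mathcal A_kn_{k+1}=n_k-\int_{\rho_k}^{\rho_{k+1}}(\mathcal A_kc)/S\,dt,\qquad n_JS_T\ge c_T.$$
Let $\Gamma>\Gamma'\ge1$. Repeated use of Proposition 4 within blocks, the concavity of $U$, and concatenation give
$$\begin{aligned}
\tilde E\Big[\int_{\rho_k}^{\rho_{k+1}}U(c)dt+u_{\rho_{k+1}}(\Gamma'S_{\rho_{k+1}}n_{k+1})\Big]
&\le\tilde E\Big[\int_{\rho_k}^{\rho_{k+1}}U(\mathcal A_kc)dt+u_{\rho_{k+1}}(\Gamma S_{\rho_{k+1}}\mathcal A_kn_{k+1})\Big]\\
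&\le\tilde Eu_{\rho_k}(\Gamma S_{\rho_k}n_k).
\end{aligned}$$
Working backwards from $T$, we obtain $\sum_ip_iI(c^i)\le\tilde Eu(\Gamma n_0)\le u(\Gamma x)$ for every $\Gamma>1$. Continuity of $u$ proves (19).

It follows that $\sum_ip_i\{I(c^i)-u^*(y)\}\le y\Psi(\sum_ip_iC_ie_{S^i})$. We now use the theorem of Mazur & Orlicz (1953): if $\Psi'$ is sublinear and $\sum p_\iota r_\iota\le\Psi'(\sum p_\iota\eta_\iota)$ for all finite convex combinations from a family $(\eta_\iota,r_\iota)$, then some linear $\ell\le\Psi'$ has $\ell(\eta_\iota)\ge r_\iota$ for every $\iota$.

Apply this to all moderate plans, with $\Psi'=y\Psi$. Since $\Psi\le0$ on negative elements and on $\mathbb T$, the functional $\ell$ is positive and vanishes on $\mathbb T$. Also $\ell(e_S)\le y$. So the functionals $m^S(\eta)=\ell(\eta e_S)$ satisfy the hypotheses of Proposition 5 with $v_0=u^*(y)$. $\square$

We return to (1). Let $S^\pi$ be its solution with $x=1$ and $c=0$. These funds satisfy (S1) and (S2). If $Y$ solves (2), then $S^\pi Y$ is a local martingale, so the right side of (3) is at least $u(x)$.

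Conversely, take the optimal $y$ and the optimal rule in Theorem 2. Let $M^\pi$ be the local martingale part of $S^\pi Y^{S^\pi}$, started from $y+\epsilon$. It is continuous and strictly positive, and it dominates $S^\pi Y^{S^\pi}$. It is causal in $\pi$, because a continuous local martingale of finite variation is constant. By martingale representation, $M^\pi/S^\pi$ solves (2) from $y+\epsilon$ for a causal $\nu[\pi]$. Since $V$ is non-increasing, the right side of (3) is at most $u(x)+\epsilon x$. Thus *under (U1) and (F), formula (3) holds for every measurable $g$.*

Condition (F) holds, for instance, if $U$ is bounded. It also holds for power and logarithmic utilities if $\pi$ and $g(t,\pi)$ are uniformly bounded over the portfolio class. The value $g=-\infty$ is allowed, so the result includes the hard constraints which the Lipschitz assumption of Klein & Rogers (2005) excludes.

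REMARK: JUMPS. Taking $\tau=0$ in Proposition 4 gives a bound which involves neither the horizon nor the number of jumps.

**Corollary 2** *Under (S2), (U1), (F) and the jump assumption of Proposition 4, the concave envelope $\hat u$ of $u$ satisfies $\hat u(x)\le u(\Gamma x)$ for all $x>0$ and $\Gamma>j$.*

The order $j-1$ of this correction cannot be improved. Let the agent choose between cash and a stock which moves once, by the factor $j=1+\epsilon$ with probability $\frac34$ and by $1/j$ otherwise. For the terminal utility $c\wedge1$, we have $u(x)=\max\{x,\frac34+x/4j\}$ on $[1/j,1]$. At the kink, $\hat u(x)\le u(\Gamma x)$ requires $\Gamma\ge1+\epsilon/6+O(\epsilon^2)$.

### 4.2 Example 2: two accounts with costly transfers

TESTING DUALITY. The system (4) satisfies (D1)–(D3) with $C=\mathbb R_+^2$, $A=A_0\times A_1\times A_2$ and $f=0$. The maximisations over $\pi$, $l_1$ and $l_2$ separate. So the Hamiltonian is linear on $C$, and (H1) holds.

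For (H2), take $x^1>0$ and $e=(0,1)$. Then $\Pi_e\sigma$ determines $\pi$, so under $m'$ the portfolio must be constant and equal to its $m$-mean. This forces $A_0$ to be convex. Conversely, if $A_0$ is convex, replace $\pi$ by its mean and keep the law of $(l_1,l_2)$. This preserves the means of $b$ and $\sigma$, and makes $\sigma$ constant.

By Theorem 1, *duality holds for all problems if and only if $A_0$ is an interval, whatever the sets $A_1$ and $A_2$.* A portfolio constraint which is harmless in Example 1 thus destroys concavity, for some utility, once there is a second account.

## 5 Appendix: Proofs of the propositions.

**Proof of Proposition 1.** (a) A $\Pi$-mixture exists exactly when the compact convex hull of the vectors
$$(f_t-\bar f_t,\ b_t-\bar b_t,\ \sigma_t-\bar\sigma_t,\ -|\Pi(\sigma_t-\bar\sigma_t)|^2),\qquad a\in A,$$
meets the cone $\mathbb R_+\times\{0\}\times\{0\}\times\mathbb R_+$. If it does, $\Theta_t\ge0$. If it does not, some linear form $(\gamma_0,y,z,\gamma)$ with $\gamma_0,\gamma\ge0$ is strictly negative on the hull. Increase $\gamma_0$ slightly and normalise it to one.

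(b) Condition (H1) gives $H_t(\bar x,y,z)\ge\bar f_t+y\cdot\bar b_t+z\cdot\bar\sigma_t$. By (a), a mixture exists for $\Pi=0$, and (H2) converts it to a $\Pi_e$-mixture.

For the converse, (H1) follows by choosing $a_i$ to attain $H_t(x_i,y,z)$. To prove (H2), fix $x$ and $e$, and call a probability *flat* if it makes $\Pi_e\sigma_t(x,\cdot)$ constant. Let $x_0,x_1\to x$ within $C$, with $x_1-x_0$ parallel to $e$, and take weak limits. We obtain a $\Pi_e$-mixture for all data with $x_0=x_1=x$. By Carathéodory's theorem it may be taken finitely supported.

Now let $m_0,m_1$ be flat and finitely supported. Average these mixtures over $(a_0,a_1)$ with law $m_0\otimes m_1$. The result is flat, since $\Pi_e\bar\sigma_t$ is the same for all these pairs, and it serves as $m'$ for $(1-\lambda)m_0+\lambda m_1$. Point masses are flat, so induction gives (H2) for finitely supported $m$. Carathéodory's theorem extends it to all $m$. $\square$

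**Proof of Proposition 2 and Corollary 1.** Take $\Pi=\Pi_{x_1-x_0}$ in (9). The quantity $\Theta_t$ is continuous in $(y,z,\gamma)$ and in the data, for $x_0\neq x_1$, so countably many choices suffice to detect its negativity. If (iii) fails, Proposition 1 therefore gives non-random data and $(y,z,\gamma)$ for which $\{\Theta_t<0\}$ has positive $dt\times P$ measure.

Apply Lebesgue's differentiation theorem to $t\mapsto\Theta_t\in L^1(P)$. We find $t_0<T$ such that, with $B=\{\Theta_{t_0}<0\}$, $t_1=t_0+\epsilon$ and some $c>0$,
$$E\Big[1_B\int_{t_0}^{t_1}\Theta_tdt\Big]=-c\epsilon+o(\epsilon). \tag{20}$$

Let $X^i$ solve (5) from $(t_0,x_i)$ with the constant action $a_i$, and put $\bar X=(1-\lambda)X^0+\lambda X^1$. Let $\Pi^\epsilon$ project onto the orthogonal complement of $X^1_{t_1}-X^0_{t_1}$, and write $\Delta W=W_{t_1}-W_{t_0}$. Set $\varphi(s)=s^2$ for $s\le1$ and $\varphi(s)=2s-1$ for $s>1$. The utility
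$$U(x)=\big(y+z\,\Delta W\,1_{\{|\Delta W|\le1\}}\big)\cdot(x-\bar X_{t_1})-\gamma\varphi\big(|\Pi^\epsilon(x-\bar X_{t_1})|\big)$$
satisfies (U), and $(1-\lambda)U(X^0_{t_1})+\lambda U(X^1_{t_1})=0$. The weighted average of the expected rewards of $X^0$ and $X^1$ on $B$ is therefore
$$E\Big[1_B\int_{t_0}^{t_1}\bar f_tdt\Big]+o(\epsilon). \tag{21}$$

Let $X$ start from $\bar x$ under any control, and put $D=X_{t_1}-\bar X_{t_1}$. The quantities $X_t-\bar x$, $X_t^i-x_i$, $D$ and $\Pi^\epsilon-\Pi$ are $O(\epsilon^{1/2})$ in every $L^p$, uniformly in the control. Evaluate the coefficients at $(\bar x,a_t)$. Itô's isometry and the bound $|\varphi(s)-s^2|\le s^4$ give the following, up to errors which are uniformly $O(\epsilon^{3/2})$:
$$\begin{aligned}
E[1_B\,y\cdot D]&=E\Big[1_B\int y\cdot(b_t-\bar b_t)dt\Big],\\
E[1_B1_{\{|\Delta W|\le1\}}(z\,\Delta W)\cdot D]&=E\Big[1_B\int z\cdot(\sigma_t-\bar\sigma_t)dt\Big],\\
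E[1_B\,\varphi(|\Pi^\epsilon D|)]&=E\Big[1_B\int|\Pi(\sigma_t-\bar\sigma_t)|^2dt\Big].
\end{aligned}$$
So the best expected reward on $B$ from $\bar x$ is at most $E[1_B\int(\bar f_t+\Theta_t)dt]+o(\epsilon)$. By (20), this is below (21) for small $\epsilon$. Controls can be chosen separately on $B$ and off $B$. Hence $u$ is not concave on the segment from $x_0$ to $x_0+1_B(x_1-x_0)$.

For Corollary 1, suppose that its conclusion fails. Repeat the construction with $\Pi$ and $\Pi^\epsilon$ equal to the identity, allowing $x_0=x_1$. The upper bound for the reward from $\bar x$ is unchanged, and $U(\bar X_{t_1})=0$. Off $B$, replace both $X^i$ by one $\epsilon^2$-optimal trajectory from $\bar x$.

A constant rule uses the same $Y$ for both trajectories. Average (10) over them and use $V(Y_{t_1})+\bar X_{t_1}\cdot Y_{t_1}\ge U(\bar X_{t_1})$. This shows that every dual bound at $\bar x$ is at least $u(\bar x)+c\epsilon+o(\epsilon)$, with an error which does not depend on the multiplier. $\square$

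**Proof of Proposition 3.** By localising on events of $\mathcal F_\tau$, we may assume that $x_0,x_1$ are bounded. Rewards are continuous in $(\xi,\phi)\in L^2$, so we need only consider policies with $\xi,\phi$ bounded. Take two of them, $(\xi^i,a^i,\phi^i)$, with states $X^i$ starting from $x_i$, coefficients $F^i=F(\xi^i,a^i)$ and reward rates $r^i$. All these have finite moments of every order. Put
$$R_t^i=E\Big[\int_t^Tr^i\,ds+U(X_T^i)\,\Big|\,\mathcal F_t\Big],\qquad dR^i=-r^idt+\zeta^i\cdot dW,$$
where $\zeta^i\in L^2(dt\times P)$. A superscript $w\in[0,1]$ denotes interpolation, as in $X^w=(1-w)X^0+wX^1$. It is enough to prove
$$Eu^N_\tau(X_\tau^\lambda)\ge ER_\tau^\lambda. \tag{22}$$
Indeed, we may then optimise both policies, and replace $\lambda$ by $\lambda1_B$ for arbitrary $B\in\mathcal F_\tau$.

*The mixtures.* Let $D=X^1-X^0$. For $\delta>0$, let $\tau_\delta$ be the first time $t\ge\tau$ at which $|D_t|\le\delta$ or $k_t\ge1/\delta$, capped at $T$. Then
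$$\|D_{\tau_\delta}1_{\{\tau_\delta<T\}}\|_2\to0\qquad(\delta\downarrow0). \tag{23}$$
On $[\tau,\tau_\delta)$, Proposition 1 supplies a $\Pi_{D_t}$-mixture for the data $(\xi_t^0,\xi^1_t,a^0_t,a^1_t,w)$. The total violation of (8) is measurable in $(t,\omega,w)$ and continuous on the compact space of probabilities on $A$. So the measurable maximum theorem lets us choose the mixture measurably.

Represent it as the law of $\hat a_t(w,\upsilon)$, with $\upsilon$ uniform on $[0,1]$ and $\hat a$ jointly previsible and Borel. Then, almost everywhere,
$$F_t(\xi^w_t,\hat a_t(w,\upsilon))=F_t^w+(\chi_t,\ \psi_t,\ D_t\eta_t^{\mathsf T})(w,\upsilon), \tag{24}$$
where $\eta$ takes values in $\mathbb R^n$ and
$$\int\chi\,d\upsilon\ge0,\qquad\int\psi\,d\upsilon=0,\qquad\int\eta\,d\upsilon=0.$$
These three functions are bounded by a constant depending on $\delta$. Set them to zero outside $[\tau,\tau_\delta)$.

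*The weight.* Adjoin to $\mathcal F_0$ independent uniform variables $\upsilon_*,\upsilon_0,\upsilon_1,\dots$, independent of $W$. Let $s_j=(\tau+j\epsilon)\wedge T$. Starting from $\Lambda_\tau=\lambda$, define successively on the cells $(s_j,s_{j+1}]$
$$w_t=\Lambda_{s_j},\qquad\upsilon(t)=\upsilon_j,\qquad d\Lambda_t=1_{\{t\le\theta\}}\,\eta_t(w_t,\upsilon(t))\cdot dW_t.$$
Here $\theta$ is the earlier of $\tau_\delta$ and the first time that $\Lambda\in\{0,1\}$. Then $\Lambda_t-w_t=O(\epsilon^{1/2})$ in every $L^p$, uniformly in $t$. The constants in $O(\cdot)$ may depend on $\delta$.

Suppose that $\Xi_t(w,\upsilon)$ is measurable with respect to the original noise, that $\int\Xi\,d\upsilon=0$, and that $|\Xi_t|\le\bar\Xi_t$ with $\bar\Xi\in L^2(dt\times P)$. Then
$$E\sup_t\Big|\int_\tau^t\Xi_s(w_s,\upsilon(s))ds\Big|^2\le10\,\epsilon\,E\int_\tau^T\bar\Xi_s^2ds. \tag{25}$$
To see this, note that $\Lambda_{s_j}$ depends only on $W$ and $\upsilon_0,\dots,\upsilon_{j-1}$. The integrals over whole cells are therefore martingale differences for the filtration $\mathcal F_T\vee\sigma(\upsilon_0,\dots,\upsilon_j)$. The square of the integral over any part of a cell is at most $\epsilon\int_{\rm cell}\bar\Xi^2$. Doob's inequality now gives (25).

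*The policy up to $\theta$.* Start from $X^\lambda_\tau$, and use the policy $(\xi_t^{w_t},\hat a_t(w_t,\upsilon(t)),\phi_t^{w_t})$. Call its state $X$ and its reward rate $r$, and write $\Sigma^i=\sigma^i+\phi^i$. By (24) and Itô's formula,
$$\begin{aligned}
dX&=(b^w+\psi)dt+(\Sigma^w+D\eta^{\mathsf T})dW,\\
dX^\Lambda&=\{b^\Lambda+(\Sigma^1-\Sigma^0)\eta\}dt+(\Sigma^\Lambda+D\eta^{\mathsf T})dW.
\end{aligned}$$
Applying (25) to $\psi-(\Sigma^1-\Sigma^0)\eta$, we get $E\sup_{t\le\theta}|X_t-X_t^{\Lambda_t}|^2=O(\epsilon)$. In particular, $X-X^w$ is $O(\epsilon^{1/2})$ in $L^2$ up to $\theta$. By convexity of the squared norm,
$$r\ge r^w+\chi-N\big(|\xi^w-X|^2-|\xi^w-X^w|^2\big).$$
Using (25) for $\chi-\int\chi\,d\upsilon$, we deduce that $E\int_\tau^\theta r\,dt\ge E\int_\tau^\theta r^\Lambda dt-O(\epsilon^{1/2})$.

Next, $R^\Lambda+\int r^\Lambda dt$ is a martingale plus $\int(\zeta^1-\zeta^0)\cdot\eta\,dt$ up to $\theta$, and (25) applies to this last term. Hence
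$$E\Big[\int_\tau^\theta r\,dt+R_\theta^{\Lambda_\theta}\Big]\ge ER_\tau^\lambda-O(\epsilon^{1/2}). \tag{26}$$

*The policy after $\theta$.* On $\{\theta=T\}$, concavity gives $U(X_T^{\Lambda_T})\ge R_T^{\Lambda_T}$. Replacing $X_T^{\Lambda_T}$ by $X_T$ costs $O(\epsilon^{1/2})$ in expectation.

On $\{\theta<T\}$, follow the policy with index $\iota=1_{\{\upsilon_*\le\Lambda_\theta\}}$. Started from $X_\theta^\iota$, it would earn $E[R_\theta^{\Lambda_\theta};\theta<T]$. The actual state differs from $X^\iota$ by the constant offset $X_\theta-X_\theta^\iota$. If $\theta<\tau_\delta$, then $\iota=\Lambda_\theta$. So the $L^2$ norm $d_*$ of this offset on $\{\theta<T\}$ is at most $O(\epsilon^{1/2})$ plus the norm in (23). The loss of expected reward is at most $K_2(d_*+d_*^2)$, with $K_2$ independent of $\epsilon$ and $\delta$.

For almost every value of the uniform variables, we have constructed a policy in the original filtration. By Fubini's theorem, the expected total reward is at most $Eu^N_\tau(X_\tau^\lambda)$. Combine this with (26), and let first $\epsilon\downarrow0$ and then $\delta\downarrow0$, to obtain (22). $\square$

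**Proof of Proposition 4.** After relabelling on an event of $\mathcal F_\tau$, we may suppose that $x_0\le x_1$. Take plans $(S^i,c^i)$ admitted in $u_\tau(x_i)$. Their wealth processes are $X^i=n^iS^i$, where
$$n^i_t=x_i/S^i_\tau-\int_\tau^t(c^i/S^i)ds.$$
By enlarging both $x_i$ by a factor close to one, and reducing $\Gamma$ accordingly, we may assume that $n_T^i>0$. Choose $\gamma\in(j,\Gamma)$ and put $\delta=1/\gamma-1/\Gamma$. Then $\gamma\le(1-\delta)\Gamma$.

Let $Q=S^1/S^0$ and $\tau_0=\tau$. Let $\tau_{k+1}$ be the first time after $\tau_k$ at which $\log Q$ has moved by at least $\frac12\log(\gamma/j)$, or one of the $n^i$ has fallen by the fraction $\delta$, capped at $T$. Almost surely $\tau_k=T$ for large $k$. Also $Q_{\tau_{k+1}}/Q_s\in[1/\gamma,\gamma]$ for $\tau_k\le s\le\tau_{k+1}$.

We construct a plan using independent coins. The agent carries a weight $w$, initially $\lambda$, and consumes $(1-w)c^0+wc^1$, including at time $T$. Once she *commits* to plan $i$, she follows it and her weight stays at $i$. For the step from $\tau_k$ to $\tau_{k+1}$, write
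$$z_i=X^i_{\tau_k},\quad z_i'=X^i_{\tau_{k+1}},\quad R_i=S^i_{\tau_{k+1}}/S^i_{\tau_k},\quad C_i=R_iz_i-z_i'\in[0,\delta R_iz_i].$$
A subscript $w$ denotes interpolation. We maintain the property that, while she is uncommitted, $z_0\le z_1$ and her wealth at $\tau_k$ is at least $\Gamma z_w$.

If $w=0$, she commits to plan $0$. If $\Gamma z_w\ge z_1$, she can afford either plan; she commits to plan $1$ with probability $w$ and to plan $0$ otherwise.

In the remaining case she holds the fund $S^\iota$ for this step, where $\iota=1$ with probability $wz_1/z_w$ and $\iota=0$ otherwise. Put
$$\tilde z=R_\iota z_w-C_w,\qquad \bar z=(1-w)R_0z_0+wR_1z_1.$$
The mean of $\tilde z$ over the coin is $\bar z-C_w=z'_w$. Her consumption, compounded in $S^\iota$, costs at most $\gamma C_w$. So her wealth at the end of the step is at least
$$\Gamma\tilde z\ge\Gamma(1/\gamma-\delta)\bar z=\bar z\ge z_w'. \tag{27}$$
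Since $\Gamma z_w<z_1$, we also have
$$\max\{\tilde z,z_0'\}\le\gamma R_1z_w<(1-\delta)R_1z_1\le z_1'.$$
Thus $l=(\tilde z-z_0')/(z_1'-z_0')$ is at most one and has mean $w$ over the coin. Let $\bar l\ge w$ be the mean of $l^+$ over the coin, which is known at $\tau_{k+1}$. Give her the new weight $w'=wl^+/\bar l$. This has mean $w$ and satisfies $0\le w'\le l^+\le1$.

If $w'>0$, her wealth is at least $\Gamma\tilde z\ge\Gamma z'_{w'}$, so the property persists. If $w'=0$, she commits to plan $0$, which she can afford by (27).

Stop the construction after $k$ steps. On $\{\tau_k<T\}$, an uncommitted agent follows plan $0$ from then on. For each value of the coins, (S2) shows that we have a plan which is affordable from $\Gamma\{(1-\lambda)x_0+\lambda x_1\}$. Its consumption lies between $c^0$ and $c^1$, so its utility is bounded in modulus by $|U(c^0)|+|U(c^1)|$.

For each $t$ and each $\omega\in\{\tau_k=T\}$, the weight has mean $\lambda$ over the coins. There, concavity shows that the mean of $U(c_t)$ is at least $(1-\lambda)U(c_t^0)+\lambda U(c^1_t)$. Integrate over $[\tau,T]$ and over any event of $\mathcal F_\tau$, and let $k\to\infty$. Dominated convergence, followed by optimisation of the two plans, gives the result. $\square$

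**Proof of Proposition 5.** Fix $S$. Let $z_t$ be the largest non-negative $\mathcal F_t$-measurable variable such that $E[z_t\eta]\le m^S(\eta)$ for all $\eta\in L_+^\infty(\mathcal F_t)$. By Yosida & Hewitt (1952), it exists, and the remainder of $m^S$ on $\mathcal F_t$ is carried by events of arbitrarily small probability.

Maximality gives $E[z_t\mid\mathcal F_s]\le z_s$ for $s\le t$, and $z_0\le y$. Define $Z_t$ for $t<T$ as the right limit of $z$ along the rationals, and put $Z_T=z_T$. Then $Z$ is a càdlàg supermartingale with $Z_0\le y$, and $Z_t=z_t$ almost surely for all but countably many $t$. Set $Y^S=Z/S$.

If $S=S'$ on $[0,\tau]$, then $m^S$ and $m^{S'}$ agree on $\eta1_{\{t\le\tau\}}$ for every $\eta\in L^\infty(\mathcal F_t)$. The two variables $z_t$ therefore agree on $\{t\le\tau\}$, and $S\mapsto Y^S$ is causal.

Let $h$ be a moderate adapted step process, equal to $h_k$ on $[t_k,t_{k+1})$ and to $h_J$ at $t_J=T$. Let $\kappa_k$ be the $\kappa$-measure of the $k$th piece. Replace each $h_k$ by a constant $\epsilon>0$ on an $\mathcal F_{t_k}$-event which carries the remainder of $m^S$ on $\mathcal F_{t_k}$, and apply the hypothesis to the resulting plan. Let the probabilities of these events tend to zero, and then let $\epsilon\downarrow0$. By (F) and dominated convergence,
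$$I(hS)-\sum_k\kappa_kE[z_{t_k}h_k]\le v_0.$$
Now refine the partition without changing $h$. The functions $t\mapsto E[z_th_k]$ are monotone on the original pieces, so the Riemann sums converge, and
$$\int\{U(hS)-hZ\}\,d\mu\le v_0.$$

Every moderate optional $h$ is a limit in $\mu$-measure of step processes with the same bounds. The inequality therefore holds for all such $h$. Choose $h$ pointwise to maximise the integrand over a finite set of positive rationals containing $1$. As these sets increase to all the positive rationals, monotone convergence gives $\int V(Z/S)\,d\mu\le v_0$. $\square$
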